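# Group-Strategyproof Lotteries for Obnoxious Facilities with Dichotomous Preferences: Half of the Facilities Come for Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the obnoxious facility location game with dichotomous preferences, $n$ agents with public locations report which of $k$ facilities they dislike. The welfare of an agent is the distance to the nearest disliked facility. The known group-strategyproof mechanisms for the egalitarian objective ignore the reports. We ask what the reports are worth to a planner who must resist coalitions and may draw the mechanism by a public lottery. We answer this question for fixed $k$ on a path or cycle (dimension $d=1$) and in the unit square ($d=2$).

For the expected minimum welfare, the best approximation ratio of a lottery that ignores the reports is $\Theta(n^{k/(dk+1)})$, and lotteries over strongly group-strategyproof mechanisms do no better. For lotteries over weakly group-strategyproof mechanisms, the same formula holds with $k$ replaced by $\lfloor k/2\rfloor$, except that our upper bound has an extra factor of $\log n$ for odd $k\ge3$ on the cycle and in the square. Without a lottery, the best weakly group-strategyproof ratio is $\Theta(n^{1/d})$ for every $k\ge2$. This closes a gap left open by Li, Plaxton, and Sinha.

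## 1 Introduction

In the facility location game of Procaccia and Tennenholtz [11], a planner chooses a site using the reports of self-interested agents. Cheng et al. [3] studied the version in which agents want the facility to be far away. Li, Plaxton, and Sinha [9] introduced the dichotomous obnoxious facility location game (DOFLG), which has several such facilities. In DOFLG, the planner knows where the agents live, but not which facilities each agent dislikes.

For the egalitarian objective, Li et al. found that individuals are much easier to handle than coalitions. The minimum welfare can be maximized exactly by a strategyproof mechanism. Yet on a path or cycle with two facilities, the approximation ratio is $\Omega(\sqrt n)$ for any weakly group-strategyproof (WGSP) mechanism, that is, any mechanism in which no coalition can lie to the benefit of all its members. The difficulty is that agents can trade favors: one group pushes away a facility that it does not mind, and a second group does the same for the first.

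The best known WGSP ratio is $O(n)$. It is achieved in [9] by an *oblivious* mechanism, one that ignores the reports. Such a mechanism is even strongly group-strategyproof (SGSP): no coalition can help one member without hurting another.

This raises a basic question. Are the reports of any use to an egalitarian planner who must resist coalitions, and if so, how much? We allow the planner to draw a deterministic mechanism at random and to announce it before collecting the reports. Every mechanism that can be drawn must be group-strategyproof, so the incentives depend neither on secret random bits nor on attitudes toward risk. We then compare the best such lottery with the best oblivious lottery.

### 1.1 Our contributions

Fix $k$, let $m=\lfloor k/2\rfloor$, and let $d$ be $1$ for the path and cycle and $2$ for the square. Our main result is that the best WGSP lottery for $k$ facilities has the same approximation exponent as the best oblivious lottery for $m$ facilities. In this sense, the reports let the planner place half of the facilities for free. On a path, for example, the best ratio is $\Theta(\sqrt n)$ for two or three facilities and $\Theta(n^{2/3})$ for four or five.

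The gain disappears if we require SGSP. For $k\ge2$, it also disappears if we forbid randomization. In particular, we raise the $\Omega(\sqrt n)$ bound of [9] to a tight $\Omega(n)$. Table 1 lists the bounds.

**Table 1.** Best egalitarian approximation ratios for fixed $k$ on a path, on a cycle, or in the square. For odd $k\ge3$ on the cycle and in the square, the upper bound in the starred entry has an extra factor of $\log n$. The deterministic $O(n)$ bounds for the path and cycle are from [9].

| | Deterministic | Lottery |
|---|---|---|
| WGSP, $k=1$ | $1$ | $1$ |
| WGSP, $k\ge2$ | $\Theta(n^{1/d})$ | $\Theta(n^{m/(dm+1)})^{\ast}$ |
| SGSP or oblivious | $\Theta(n^{1/d})$ | $\Theta(n^{k/(dk+1)})$ |

In Section 3, we introduce sweep mechanisms. Each facility advances through a prescribed sequence of grid cells until it finds one where nobody objects. We give a geometric condition under which such a mechanism is WGSP.

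In Section 4, we count how many sweep mechanisms are needed to reach every placement of the facilities on a grid of side $L$. There are $L^{dk}$ placements, but about $L^{dm}$ mechanisms suffice. On a path, we guess the position of every second facility and let the others sweep between the guesses. The cycle and the square need different constructions, which we analyze through the nearest-neighbor graph of the placement.

In Section 5, we prove the lower bounds. We group the facilities into pairs and hide one good cell for each pair. We show that a WGSP mechanism can find all of the hidden cells for only a constant number of the $L^{dm}$ possibilities.

### 1.2 Related work

The closest work is that of Li et al. [9], which treats only deterministic mechanisms. We are not aware of any later improvement to its egalitarian bounds. We borrow three ideas from it: building all facilities far from all agents, coalitions that exchange false dislikes, and the use of indifferent agents to show that an SGSP mechanism cannot react to reports.

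Related work on obnoxious facilities mostly assumes private locations. For one facility on a path, Feigenbaum and Sethuraman [5] showed that no deterministic strategyproof mechanism has a bounded egalitarian ratio in that model. Chan et al. [2] obtained ratio $O(\sqrt n)$ with a uniformly random location, which corresponds to the case $k=1$ of our oblivious upper bound on the path. Kanellopoulos and Voudouris [8] and Han et al. [6] gave deterministic and randomized mechanisms for two obnoxious facilities with private locations, public dislikes, and a utilitarian objective.

Our incentive requirement is the coalitional form of universal truthfulness [10], and our lower bounds use Yao's averaging argument [12]. The condition in Section 3 resembles the definition of a self-approaching curve [7]. The frames of Section 4.2 are similar in spirit to well-separated pair decompositions [1].

## 2 Preliminaries

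We use the model of [9]. The space $S$ is the unit interval, the circle of circumference one, or the unit square, and $d$ is its dimension. The distance $\Delta$ is shorter-arc length on the circle and Euclidean distance otherwise. Throughout, $k$ is fixed and $m=\lfloor k/2\rfloor$. Constants in asymptotic notation may depend on $k$, and logarithms are to base two.

An *instance* $I=(n,k,\mathbf x,\mathbf a)$ gives each agent $i\in[n]$ a public location $x_i\in S$ and a private set $a_i\subseteq\{F_1,\dots,F_k\}$ of disliked facilities. A *solution* $\mathbf y\in S^k$ builds $F_j$ at $y_j$. The welfare of agent $i$ is
$$w(I,i,\mathbf y)=\min_{j:F_j\in a_i}\Delta(x_i,y_j).$$
If $a_i=\emptyset$, the agent is *indifferent* and has the constant welfare $\max_{y\in S}\Delta(x_i,y)\ge1/2$. We write $\mathrm{MW}(I,\mathbf y)=\min_i w(I,i,\mathbf y)$ and $\mathrm{OPT}(I)=\max_{\mathbf y}\mathrm{MW}(I,\mathbf y)$. Note that $\mathrm{OPT}(I)\le\sqrt2$.

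A *mechanism* $M$ is a deterministic map from instances to solutions. Suppose that $I'$ differs from the true instance $I$ only in the dislikes of agents in a non-empty coalition $C$. An agent $i$ *gains* if $w(I,i,M(I'))>w(I,i,M(I))$, and *loses* if the reverse strict inequality holds.

**Definition 1.** A mechanism is *WGSP* if there are no such $I,I',C$ for which all members of $C$ gain. It is *SGSP* if there are none for which some member of $C$ gains and no member loses. It is *oblivious* if its output does not depend on $\mathbf a$.

Oblivious mechanisms are SGSP, and SGSP implies WGSP.

**Definition 2.** A *lottery* is a probability distribution over mechanisms. The distribution may depend on $(n,k,\mathbf x)$ but not on $\mathbf a$. A lottery is WGSP (resp., SGSP, oblivious) if it draws only mechanisms with that property. It is *$\alpha$-egalitarian* if
$$\mathrm{OPT}(I)\le\alpha\cdot\mathbb E_M[\mathrm{MW}(I,M(I))]$$
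for every instance $I$, where $\alpha$ may depend on $n$. A single mechanism is a special case.

The minimum is taken inside the expectation, so we measure the fairness of the solution that is actually built.

For an integer $L\ge2$, let $X_L$ be the set of $L^d$ closed *cells* of side $1/L$ in the regular grid on $S$. Each agent *lives in* one cell containing its location, with boundary cases decided independently of the reports. Building a facility *at* a cell means building it at the center. We use three elementary properties of the grid.

- **(G1)** No cell center is closer to an agent than the center of the cell in which it lives.
- **(G2)** Every other cell center is at distance at least $1/(2L)$ from that agent.
- **(G3)** A cell has diameter at most $\sqrt2/L$, and each of its points is at distance less than $1/L$ from its center.

A cell is *free* for $F_j$ in an instance if no agent living in it dislikes $F_j$.

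**Lemma 1.** If $\mathrm{OPT}(I)\ge2/L$, then every facility has a free cell in $X_L$. Any solution that builds every facility at a cell of $X_L$ that is free for it has minimum welfare at least $1/(2L)$.

*Proof.* By (G3), a cell containing the location of $F_j$ in an optimal solution is free for $F_j$. The second claim follows from (G2), since indifferent agents have welfare at least $1/2$. ∎

## 3 Sweep Mechanisms

A *plan* on $X_L$ assigns to each facility $F_j$ a *zone* $Z_j$, which is a non-empty sequence of distinct cells. A facility is *mobile* if its zone has at least two cells.

**Mechanism 1** (the sweep mechanism of a plan). Build each $F_j$ at the first cell of $Z_j$ that is free for $F_j$ in the reported instance. If there is no such cell, build $F_j$ at the last cell of $Z_j$.

An agent can push a facility forward through its zone by falsely claiming to dislike it. The following condition ensures that such favors can flow in only one direction.

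**Definition 3.** A plan is *safe* if its mobile facilities can be ordered so that the following holds. Whenever $F_\ell$ precedes $F_j$ and $x$ is a point of a cell of $Z_j$, the distances from $x$ to the centers of the successive cells of $Z_\ell$ are non-increasing.

The definition places no restriction on facilities that are not mobile.

**Theorem 1.** The sweep mechanism of a safe plan is WGSP.

*Proof.* Suppose that all members of a non-empty coalition $C$ gain when the true instance $I$ is reported as $I'$. Let $\mathbf y$ and $\mathbf y'$ be the respective outputs, so that $\mathbf y\ne\mathbf y'$.

*Claim 1: No facility moves to an earlier cell of its zone.*

Suppose that $y'_j$ comes before $y_j$ in $Z_j$. Then the cell of $y'_j$ is not free for $F_j$ in $I$. It is not the last cell of $Z_j$, so it is free for $F_j$ in $I'$. Hence some $i\in C$ lives in this cell and truly dislikes $F_j$. All facilities are built at cell centers, so (G1) gives
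$$w(I,i,\mathbf y')\le\Delta(x_i,y'_j)\le w(I,i,\mathbf y).$$
Thus $i$ does not gain. This contradiction proves Claim 1.

Among the facilities that move, let $F_j$ be the last in the order of Definition 3. By Claim 1, $y_j$ comes before $y'_j$ in $Z_j$. The cell of $y_j$ is therefore free for $F_j$ in $I$ but not in $I'$. Hence some $i\in C$ lives in this cell and has $F_j\notin a_i$.

Each facility in $a_i$ either stays in place, or precedes $F_j$ and moves forward in its zone. By safety, none of these facilities moves farther from $x_i$. So $i$ does not gain, a contradiction. ∎

## 4 Egalitarian Mechanisms

We first dispose of the case $k=1$. We then reduce the design of a lottery to a covering problem, which we solve for the path in Section 4.1 and for the cycle and square in Sections 4.2 through 4.4.

For a set $H$ of agents, let $f_H(y)=\min_{i\in H}\Delta(x_i,y)$, with $f_\emptyset\equiv\infty$. Up to tie-breaking, the following is the single-facility rule that Li et al. [9] prove to be strategyproof.

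**Mechanism 2** ($k=1$). Let $H$ be the set of agents who report $\{F_1\}$. Build $F_1$ at the lexicographically least maximizer of $f_H$.

**Theorem 2.** Mechanism 2 is WGSP and $1$-egalitarian.

*Proof.* Indifferent agents have constant welfare, so maximizing $f_H$ maximizes the minimum welfare.

Suppose that all members of a coalition $C$ gain by changing $H$ to $H'$, which moves the facility from $y$ to $y'\neq y$. Indifferent agents cannot gain, so $C\subseteq H$. Hence $H'\subseteq H$ and $H\setminus H'\subseteq C$.

Let $\mu=f_H(y)$. Every agent of $H\setminus H'$ is at distance greater than $\mu$ from $y'$, and $f_{H'}(y')\ge f_{H'}(y)\ge\mu$. If $f_{H'}(y')>\mu$, then $f_H(y')>\mu$, which is impossible. Therefore $f_{H'}(y')=f_{H'}(y)=f_H(y')=\mu$. Each of $y$ and $y'$ now maximizes both $f_H$ and $f_{H'}$, so the tie-breaking rule gives $y=y'$, a contradiction. ∎

For instances with a small optimum, we use a grid version of the oblivious mechanism of [9].

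**Mechanism 3.** Let $L_0$ be the least power of two with $L_0^d>n$. Build all facilities at the first cell of $X_{L_0}$ in which no agent lives.

Since $L_0\le2n^{1/d}$, Lemma 1 shows that Mechanism 3 always attains minimum welfare at least $1/(4n^{1/d})$.

A *configuration* is a tuple $\mathbf c=(c_1,\dots,c_k)\in X_L^k$. A plan *covers* $\mathbf c$ if $c_j\in Z_j$ for all $j$. A *safe cover* of $X_L^k$ is a set of safe plans that together cover every configuration.

**Mechanism 4.** We are given a power of two $L^*\ge2$ and a safe cover of $X_L^k$ for each $L=2,4,\dots,L^*$. With probability $1/2$, use Mechanism 3. Otherwise, draw a plan uniformly from the union of these covers and use its sweep mechanism.

By Theorem 1, Mechanism 4 is a WGSP lottery. Lemma 2 converts the sizes of the covers into an approximation ratio.

**Lemma 2.** Let $\gamma\ge1$ and $\lambda\ge0$ be constants. Suppose that for every power of two $L\ge2$, there is a safe cover of $X_L^k$ of size $O(L^\gamma\log^\lambda L)$. For a suitable $L^*$, Mechanism 4 is $\alpha$-egalitarian with
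$$\alpha=O\!\left(n^{\frac{\gamma}{d(\gamma+1)}}(\log n)^{\frac{\lambda}{\gamma+1}}\right).$$

*Proof.* The total number of plans is $T=O((L^*)^\gamma\log^\lambda L^*)$. Fix an instance $I$.

*Case 1: $\mathrm{OPT}(I)<2/L^*$.* Mechanism 3 contributes at least $1/(8n^{1/d})$ to the expected minimum welfare. The ratio is at most $16n^{1/d}/L^*$.

*Case 2: $\mathrm{OPT}(I)\ge2/L^*$.* Since $\mathrm{OPT}(I)<2$, there is a power of two $L\in[2,L^*]$ with $2/L\le\mathrm{OPT}(I)<4/L$. By Lemma 1, each $F_j$ has a free cell $c_j\in X_L$. Some plan covers $(c_1,\dots,c_k)$, and its sweep mechanism builds every facility at a free cell. The resulting minimum welfare is at least $1/(2L)>\mathrm{OPT}(I)/8$. This plan is drawn with probability $1/(2T)$, so the ratio is at most $16T$.

Taking $L^*=\Theta\big((n^{1/d}/\log^\lambda n)^{1/(\gamma+1)}\big)$ gives the stated bound in both cases. ∎

**Theorem 3.** For $k\ge1$ on the path, cycle, or square, there is an oblivious $O(n^{1/d})$-egalitarian mechanism and an oblivious $O(n^{k/(dk+1)})$-egalitarian lottery.

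*Proof.* Mechanism 3 gives the first claim. The $L^{dk}$ plans with no mobile facility form a safe cover, and their sweep mechanisms are oblivious. Lemma 2 with $\gamma=dk$ and $\lambda=0$ gives the second claim. ∎

For the rest of Section 4, we assume that $k\ge2$ and that $L\ge2$ is a power of two.

### 4.1 The unit interval

On the path, one guessed cell can serve both as the site of a facility and as the boundary between the zones of two others.

**Lemma 3.** On the path, $X_L^k$ has a safe cover of size at most $k!\,L^m$.

*Proof.* Choose a permutation $\pi$ of $[k]$ and cells $z_1\le\dots\le z_m$. Let $z_0$ and $z_{m+1}$ be the leftmost and rightmost cells of $X_L$. Define a plan as follows.

- For $1\le s\le m$, the zone of $F_{\pi(2s)}$ is the single cell $z_s$.
- For $0\le s<\lceil k/2\rceil$, the zone of $F_{\pi(2s+1)}$ consists of the cells from $z_s$ to $z_{s+1}$ inclusive, from left to right.

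Order the mobile facilities according to $\pi$. If $F_\ell$ precedes $F_j$, then every cell of $Z_j$ is equal to or to the right of the last cell of $Z_\ell$. A point $x$ in a cell of $Z_j$ is therefore at or to the right of the midpoint of any two consecutive centers of $Z_\ell$. Hence the plan is safe.

There are at most $k!\,L^m$ such plans. To cover $\mathbf c$, choose $\pi$ with $c_{\pi(1)}\le\dots\le c_{\pi(k)}$ and set $z_s=c_{\pi(2s)}$. ∎

Applying Lemma 2 with $\gamma=m$ and $\lambda=0$ gives the following theorem.

**Theorem 4.** For $k\ge2$ on the path, there is an $O(n^{m/(m+1)})$-egalitarian WGSP lottery.

### 4.2 Frames

This subsection contains the counting argument shared by the cycle and the square. We will give each facility a zone whose length is proportional to its distance from the nearest other facility. Crowded configurations then get short zones, but there are few crowded configurations.

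Through Section 4.4, we rescale distances so that cells have side one. We identify cells with their centers, and index them by $\mathbb Z_L$ on the cycle and by $\{0,\dots,L-1\}^2$ in the square.

In the square, let $D(c,c')$ be the Euclidean distance. On the cycle, let $D(c,c')$ be the distance from $c-c'$ to the nearest multiple of $L/2$, so that nearly antipodal cells count as close. In both cases, $D$ satisfies the triangle inequality and is at most the actual distance, which is less than $2L$. Also, for $s\ge1$, there are $O(s^d)$ cells within $D$-distance $s$ of a given cell.

For a configuration $\mathbf c$, define
$$r_j(\mathbf c)=\max\Big(1,\min_{\ell\ne j}D(c_j,c_\ell)\Big),\qquad \Phi(\mathbf c)=\Big(\max_j r_j(\mathbf c)\cdot\prod_{j}r_j(\mathbf c)\Big)^{-d/2}.$$
Let $\Lambda(L)$ denote $L^{dm}$ if $k$ is even, and $L^{dm}\log^{m+1}L$ if $k$ is odd.

**Lemma 4.** $\sum_{\mathbf c\in X_L^k}\Phi(\mathbf c)=O(\Lambda(L))$.

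*Proof.* For a constant $e>0$, let $\sigma(e)=\max_c\sum_{c'}\max(1,D(c,c'))^{-e}$. Grouping the cells $c'$ by powers of two of their distance from $c$ gives
$$\sigma(d/2)=O(L^{d/2}),\qquad\sigma(d)=O(\log L),\qquad\sigma(e)=O(1)\ \text{ for } e>d.$$

Given $\mathbf c$, rank the unordered pairs $\{j,\ell\}$ by $D(c_j,c_\ell)$, breaking ties in a fixed order. Let $f(j)$ be the other member of the least pair containing $j$. The rank of $\{f(j),f(f(j))\}$ is at most that of $\{j,f(j)\}$, so every cycle of $f$ has length two. This is the standard structure of a nearest-neighbor graph [4].

There are at most $k^k$ maps $f$, so it suffices to bound the sum over the configurations that yield one fixed $f$. Suppose that $f$ has $q$ cycles, where $1\le q\le m$. In each cycle, call one index a *root* and the other a *mate*. Call the remaining $k-2q$ indices *followers*.

For every non-root $j$, we have $r_j=\max(1,D(c_j,c_{f(j)}))$. The edges from $j$ to $f(j)$, over all non-roots $j$, form a forest with $q$ roots. Summing over the positions of leaves one at a time, we obtain, for any positive exponents $e_j$,
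$$\sum_{\mathbf c\text{ yielding }f}\ \prod_{j\text{ non-root}}r_j^{-e_j}\le L^{dq}\prod_{j\text{ non-root}}\sigma(e_j).\tag{1}$$
A root and its mate have the same value of $r$, so
$$\Phi(\mathbf c)=\big(\max_j r_j\big)^{-d/2}\prod_{j\text{ mate}}r_j^{-d}\prod_{j\text{ follower}}r_j^{-d/2}.$$

*Case 1: $k$ is even.* We have $\max_j r_j\ge\prod_{j\text{ mate}}r_j^{1/q}$. Hence we may apply (1) with $e_j=d+d/(2q)$ for mates and $e_j=d/2$ for followers. The sum is $O(L^{dq}\cdot L^{(k-2q)d/2})=O(L^{dm})$.

*Case 2: $k$ is odd.* There is a follower $j_0$, and $\max_j r_j\ge r_{j_0}$. Hence we may apply (1) with $e_j=d$ for the mates and for $j_0$, and with $e_j=d/2$ for the other followers. The sum is
$$O\big(L^{dq}\cdot\log^{q+1}L\cdot L^{(k-2q-1)d/2}\big)=O(L^{dm}\log^{m+1}L).\qquad∎$$

For a power of two $\rho\le L$, partition the grid in the regular way into *blocks* of side $\rho$. A block has $\rho^d$ cells, and any two of its points are at distance at most $2\rho$.

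Fix a constant $\varepsilon\in(0,1/8]$ depending only on $k$. Given $\mathbf c$, let $\rho_j$ be the largest power of two that is at most $\max(1,\varepsilon r_j(\mathbf c))$. Let $Q_j$ be the block of side $\rho_j$ containing $c_j$. We call $Q=Q_1\times\dots\times Q_k$ the *frame* of $\mathbf c$, and define
$$\operatorname{cost}(Q)=\left(\frac{\prod_j\rho_j}{\max_j\rho_j}\right)^{d/2}.$$

The blocks of a frame are well separated:
$$\text{if } j\ne\ell\text{ and }\rho_j\ge2,\text{ then }\max(\rho_j,\rho_\ell)\le\varepsilon D(c_j,c_\ell).\tag{2}$$
To see this, write $D=D(c_j,c_\ell)$. Since $2\le\rho_j\le\varepsilon r_j$, we have $1<r_j\le D$, and so $2\le\rho_j\le\varepsilon D$. We also have $r_\ell\le D$, and so $\rho_\ell\le\max(1,\varepsilon D)=\varepsilon D$.

Lemma 5 bounds the total cost of all frames. Sections 4.3 and 4.4 then cover each frame $Q$ with $O(\operatorname{cost}(Q))$ safe plans.

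**Lemma 5.** The sum of $\operatorname{cost}(Q)$ over all distinct frames $Q$ is $O(\Lambda(L))$.

*Proof.* Let $Q$ be the frame of $\mathbf c$, and let $\mathbf c'\in Q$.

*Claim 1: $\rho_j\le r_j(\mathbf c')\le(2/\varepsilon+4)\rho_j$ for every $j$.*

The lower bound is trivial if $\rho_j=1$. Otherwise, (2) gives $D(c'_j,c'_\ell)\ge(1-4\varepsilon)D(c_j,c_\ell)\ge\rho_j$ for every $\ell\ne j$.

For the upper bound, let $\ell\ne j$ minimize $D(c_j,c_\ell)$. Then $r_\ell(\mathbf c)\le r_j(\mathbf c)$, so $\rho_\ell\le\rho_j$. Hence $D(c'_j,c'_\ell)\le r_j(\mathbf c)+4\rho_j\le(2/\varepsilon+4)\rho_j$. This proves Claim 1.

The frame $Q$ contains $\prod_j\rho_j^d$ configurations, so Claim 1 implies that
$$\operatorname{cost}(Q)=O\Big(\sum_{\mathbf c'\in Q}\Phi(\mathbf c')\Big).$$
Claim 1 also implies that each $\mathbf c'$ lies in $O(1)$ frames. Indeed, $\mathbf c'$ leaves $O(1)$ choices for each $\rho_j$, and $c'_j$ and $\rho_j$ together determine $Q_j$. The lemma now follows from Lemma 4. ∎

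### 4.3 The cycle

On the cycle, we let the facilities in one semicircle sweep, and we guess the cells of the rest. We take $\varepsilon=1/8$.

**Lemma 6.** On the cycle, the configurations in a frame $Q$ can be covered by at most $\operatorname{cost}(Q)$ safe plans.

*Proof.* Let $Q$ be the frame of $\mathbf c$, let $h$ maximize $\rho_h$, and let $J=\{j\ne h:\rho_j\ge2\}$. Let $t_j\in[0,L)$ be the clockwise offset from $c_h$ to $c_j$, so that $t_h=0$. By (2), the offsets of the indices in $J$ are distinct and differ from $0$ and $L/2$.

Split $J$ into $J^+=\{j\in J:t_j<L/2\}$ and $J^-=J\setminus J^+$. By symmetry, assume that $\prod_{j\in J^-}\rho_j\le\prod_{j\in J^+}\rho_j$.

For $j\in J^+\cup\{h\}$, let $Z_j$ list the cells of $Q_j$ counterclockwise. For every other $j$, let $Z_j$ be any single cell of $Q_j$. The resulting plans cover $Q$, and their number is
$$\prod_{j\in J^-}\rho_j\le\Big(\prod_{j\ne h}\rho_j\Big)^{1/2}=\operatorname{cost}(Q).$$

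To verify safety, order the mobile facilities by decreasing offset. Let $F_\ell$ precede $F_j$, and write $D=D(c_j,c_\ell)>0$. Since $0<t_\ell-t_j<L/2$, the definition of $D$ gives
$$D\le t_\ell-t_j\le L/2-D.$$
Let $x$ be a point of $Q_j$, and let $b$ be a cell center in $Q_\ell$. By (2), the clockwise offset from $x$ to $b$ differs from $t_\ell-t_j$ by at most $2\rho_j+2\rho_\ell\le D/2$. This offset therefore lies in $(0,L/2)$ and equals the distance from $x$ to $b$. It decreases as $b$ advances counterclockwise through $Z_\ell$, as required. ∎

Every configuration lies in its own frame, so Lemmas 5 and 6 give a safe cover of size $O(\Lambda(L))$. We apply Lemma 2 with $\gamma=m$, taking $\lambda=0$ for even $k$ and $\lambda=m+1$ for odd $k$.

**Theorem 5.** For $k\ge2$ on the cycle, there is a WGSP lottery that is $O(n^{m/(m+1)})$-egalitarian if $k$ is even, and $O(n^{m/(m+1)}\log n)$-egalitarian if $k$ is odd.

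### 4.4 The unit square

In the square, one facility searches its entire block. Each of the others sweeps along a guessed line, and all of the lines are parallel.

Let $V=\{(1,t):t=0,1,\dots,\binom k2\}$. Let $\delta>0$ be the sine of half the smallest angle between the lines spanned by two distinct vectors of $V$. For any nonzero vector $g$, at most one $v\in V$ satisfies $|v\cdot g|<\delta\|v\|\|g\|$. We take $\varepsilon=\min(1/8,\delta/4)$.

**Lemma 7.** In the square, the configurations in a frame $Q$ can be covered by $O(\operatorname{cost}(Q))$ safe plans.

*Proof.* Let $Q$ be the frame of $\mathbf c$, let $h$ maximize $\rho_h$, and let $J=\{j\ne h:\rho_j\ge2\}$. By (2), the cells $c_j$ with $j\in J\cup\{h\}$ are distinct. Each pair of them excludes at most one vector of $V$, and $|V|>\binom k2$. Hence some $v=(1,t)\in V$ has a unit vector $u=v/\|v\|$ such that
$$|u\cdot(c_j-c_\ell)|\ge\delta D(c_j,c_\ell)\quad\text{for all distinct }j,\ell\in J\cup\{h\}.\tag{3}$$
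For $j\in J$, let $u_j=u$ if $u\cdot c_j<u\cdot c_h$, and let $u_j=-u$ otherwise.

For $j\in J$, partition the cells $(b_1,b_2)$ of $Q_j$ according to the integer $tb_1-b_2$. There are at most $(t+1)\rho_j$ classes, and the centers in each class lie on a line parallel to $u$. Let $Z_j$ be any one class, listed in the direction $u_j$. Let $Z_h$ list all cells of $Q_h$ in a fixed order. Each remaining facility has a one-cell block, which we use as its zone. The resulting plans cover $Q$, and their number is $O(\prod_{j\ne h}\rho_j)=O(\operatorname{cost}(Q))$.

To verify safety, order the mobile facilities as follows. First come those with $u_j=u$, by increasing $u\cdot c_j$. Next come those with $u_j=-u$, by decreasing $u\cdot c_j$. Last comes $F_h$.

Let $F_\ell$ precede $F_j$, and write $D=D(c_j,c_\ell)$. The order ensures that $u_\ell\cdot(c_j-c_\ell)$ is positive, so by (3) it is at least $\delta D$. For a point $x$ of $Q_j$ and a center $b$ in $Q_\ell$, inequality (2) gives
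$$u_\ell\cdot(x-b)\ge\delta D-2\rho_j-2\rho_\ell\ge(\delta-4\varepsilon)D\ge0.$$
If $b-\tau u_\ell$ and $b$ are consecutive centers of $Z_\ell$, where $\tau>0$, then
$$\|x-(b-\tau u_\ell)\|^2=\|x-b\|^2+2\tau\,u_\ell\cdot(x-b)+\tau^2\ge\|x-b\|^2.$$
Hence the plan is safe. ∎

Lemmas 5 and 7 give a safe cover of size $O(\Lambda(L))$. We apply Lemma 2 with $\gamma=2m$ and the same values of $\lambda$ as for the cycle.

**Theorem 6.** For $k\ge2$ in the square, there is a WGSP lottery that is $O(n^{m/(2m+1)})$-egalitarian if $k$ is even, and $O(n^{m/(2m+1)}\log n)$-egalitarian if $k$ is odd.

## 5 Lower Bounds

The arguments of this section apply to the path, cycle, and square alike. We return to the original scale of distances.

**Definition 4.** Let $p\ge1$ be an integer. A class of mechanisms is *$(p,K)$-hard* if the following holds for every positive multiple $L$ of $4$, every positive multiple $N$ of $2L$, and every $n\ge2pN^d$. There are $n$-agent instances $I_{\mathbf z}$, indexed by $\mathbf z\in X_L^p$ and sharing one location profile, such that

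1. $\mathrm{OPT}(I_{\mathbf z})\ge1/(4L)$ for every $\mathbf z$, and
2. each mechanism $M$ in the class satisfies $\mathrm{MW}(I_{\mathbf z},M(I_{\mathbf z}))\ge1/N$ for at most $K$ values of $\mathbf z$.

When the inequality in condition 2 holds, we say that $M$ *succeeds* at $\mathbf z$.

**Lemma 8.** In a $(p,K)$-hard class, every $\alpha$-egalitarian mechanism has $\alpha=\Omega(n^{1/d})$. Every $\alpha$-egalitarian lottery over the class has $\alpha=\Omega(n^{p/(dp+1)})$. The hidden constants depend only on $p$ and $K$.

*Proof.* Given $n$ and $L$, let $N$ be the largest multiple of $2L$ with $2pN^d\le n$. Both choices of $L$ below are $o(n^{1/d})$, so $N=\Theta(n^{1/d})$ for large $n$.

For a single mechanism, let $L$ be the least multiple of $4$ exceeding $K$. The mechanism fails at some $\mathbf z$, so $\alpha\ge N/(4L)=\Omega(n^{1/d})$.

For a lottery, let $L=4\lceil n^{1/(d(dp+1))}\rceil$. The instances share a location profile, so the lottery uses the same distribution on all of them. By averaging, there is a $\mathbf z$ at which the drawn mechanism succeeds with probability at most $K/L^{dp}$. The expected minimum welfare on $I_{\mathbf z}$ is then at most $KL^{-dp}\,\mathrm{OPT}(I_{\mathbf z})+1/N$. Hence
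$$\frac1\alpha\le\frac K{L^{dp}}+\frac{4L}N=O\big(n^{-p/(dp+1)}\big).\qquad∎$$

In both constructions below, a *site* is the center of a cell of $X_N$. Each facility in use has one agent at every site, called its *guard* at that site. We bring the number of agents up to $n$ by adding indifferent agents at a fixed location. Nobody dislikes a facility that is not in use.

### 5.1 WGSP mechanisms

The next lemma uses coalitions that can erase all evidence of the hidden cells. If the mechanism then moves the corresponding facilities elsewhere, every member gains.

**Lemma 9.** For $1\le p\le\lfloor k/2\rfloor$, the class of WGSP mechanisms is $(p,32^p\,p!)$-hard.

*Proof.* We use $F_1,\dots,F_{2p}$, and refer to $\{F_{2s-1},F_{2s}\}$ as *pair $s$*. Divide each cell of $X_L$ into a first half and a second half along the first coordinate. Since $2L$ divides $N$, each half is a union of cells of $X_N$.

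We define $I_{\mathbf z}$ more generally for $\mathbf z\in(X_L\cup\{\bot\})^p$, and call coordinate $s$ *blank* if $z_s=\bot$. Every guard dislikes exactly its own facility, with two exceptions for each non-blank $s$:

- The guards of $F_{2s-1}$ in the first half of $z_s$ dislike only $F_{2s}$.
- The guards of $F_{2s}$ in the second half of $z_s$ dislike only $F_{2s-1}$.

We call these exceptional guards the *traders* of pair $s$.

Suppose that $\mathbf z$ has no blanks. Nobody in the first half of $z_s$ dislikes $F_{2s-1}$, and nobody in the second half dislikes $F_{2s}$. Building these facilities at the centers of the respective halves shows that $\mathrm{OPT}(I_{\mathbf z})\ge1/(4L)$.

Now fix a WGSP mechanism $M$.

*Claim 1: If $M$ succeeds at $\mathbf z\in X_L^p$, then for every $s$ it builds both facilities of pair $s$ in the cell $z_s$.*

A point outside $z_s$ lies in a cell of $X_N$ whose site is outside $z_s$. At that site, both guards of pair $s$ dislike their own facilities. If either facility were built at that point, (G3) would give its guard welfare less than $1/N$. This proves Claim 1.

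A *completion* of $\mathbf z$ is a vector in $X_L^p$ obtained by filling in its blanks.

*Claim 2: Suppose that $\mathbf z$ has $b\ge1$ blanks. There is a list of at most $32b$ entries $(s,c)$, with $s$ blank and $c\in X_L$, such that every completion $\mathbf z^*$ at which $M$ succeeds has $z^*_s=c$ for some entry $(s,c)$.*

Let $\mathbf y=M(I_{\mathbf z})$. Include $(s,c)$ in the list if $s$ is blank and $c$ has a point within distance $\sqrt2/L$ of $y_{2s-1}$ or $y_{2s}$. At most $4^d\le16$ cells come within that distance of a given point, so the list has at most $32b$ entries.

Let $M$ succeed at a completion $\mathbf z^*$, and regard $I_{\mathbf z^*}$ as the true instance. Let $C$ consist of its traders for all pairs that are blank in $\mathbf z$. By Claim 1 and (G3), every member of $C$ has welfare at most $\sqrt2/L$ under truthful reporting.

If each member of $C$ instead reports exactly its own facility, the reported instance is $I_{\mathbf z}$ and the output is $\mathbf y$. Since $M$ is WGSP, some member of $C$ still has welfare at most $\sqrt2/L$. This member is a trader of some blank pair $s$, lives in $z^*_s$, and truly dislikes exactly one facility, which belongs to pair $s$. Hence $(s,z^*_s)$ is on the list. This proves Claim 2.

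Let $g(b)$ be the maximum, over all $\mathbf z$ with $b$ blanks, of the number of completions at which $M$ succeeds. We have $g(0)\le1$. Each entry of the list fills one blank, so Claim 2 gives $g(b)\le32b\cdot g(b-1)$. Thus $g(p)\le32^p\,p!$, as required. ∎

Applying Lemmas 8 and 9 with $p=1$ for mechanisms and $p=m$ for lotteries gives the following theorem.

**Theorem 7.** Let $k\ge2$, and let the agents be located on a path, on a cycle, or in the square. Every $\alpha$-egalitarian WGSP mechanism has $\alpha=\Omega(n^{1/d})$, with a constant independent of $k$. Every $\alpha$-egalitarian WGSP lottery has $\alpha=\Omega(n^{m/(dm+1)})$.

### 5.2 SGSP mechanisms

Here we adapt an argument from the utilitarian lower bound of Li et al. [9]: indifferent agents can join any coalition at no cost to themselves.

**Lemma 10.** For $1\le p\le k$, the class of SGSP mechanisms is $(p,4^p)$-hard.

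*Proof.* Let $W$ be $\{0,1\}$ on the path, $\{0,\frac14,\frac12,\frac34\}$ on the cycle, and the set of corners in the square.

*Claim 1: For distinct $y,y'\in S$, some $x\in W$ satisfies $\Delta(x,y')>\Delta(x,y)$.*

On the path and in the square, the function $x\mapsto\Delta(x,y')^2-\Delta(x,y)^2$ is affine. It is positive at $x=y$, so it is positive at an extreme point of $S$. On the cycle, a point is determined by its distances to $0$ and $\frac14$, so one of these distances differs between $y$ and $y'$. Either that distance or the distance to the antipodal point increases. This proves Claim 1.

We use $F_1,\dots,F_p$. In addition to the guards, for each $j\in[p]$ we place at each point of $W$ a *witness* who dislikes only $F_j$. This requires at most $p(N^d+4)\le2pN^d$ agents.

In $I_{\mathbf z}$, the guards of $F_j$ inside the cell $z_j$ are indifferent, and its other guards dislike only $F_j$. Since $4$ divides $L$, every point of $W$ is at distance at least $1/(2L)$ from every cell center of $X_L$. Building each $F_j$ at $z_j$ therefore shows that $\mathrm{OPT}(I_{\mathbf z})\ge1/(2L)$.

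Let $I_0$ be the instance with the same agents and witnesses, but with all guards indifferent. Let $M$ be SGSP, and let $\mathbf y=M(I_0)$.

*Claim 2: For all $\mathbf z$ and all $j\in[p]$, the solution $M(I_{\mathbf z})$ builds $F_j$ at $y_j$.*

Otherwise, take $I_0$ as the true instance and let the guards report as in $I_{\mathbf z}$. By Claim 1, some witness for $F_j$ gains. No guard loses, so this witness and the guards form a coalition that violates SGSP. This proves Claim 2.

As in the proof of Lemma 9, success at $\mathbf z$ requires each $F_j$ with $j\in[p]$ to be built in $z_j$. By Claim 2, this means that $y_j\in z_j$. A point lies in at most four cells, so $M$ succeeds for at most $4^p$ values of $\mathbf z$. ∎

Applying Lemmas 8 and 10 with $p=1$ for mechanisms and $p=k$ for lotteries shows that Theorem 3 is tight.

**Theorem 8.** Let $k\ge1$, and let the agents be located on a path, on a cycle, or in the square. Every $\alpha$-egalitarian SGSP mechanism has $\alpha=\Omega(n^{1/d})$. Every $\alpha$-egalitarian SGSP lottery has $\alpha=\Omega(n^{k/(dk+1)})$.

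## 6 Concluding Remarks

For every fixed number of facilities, we have determined the exponent of the best egalitarian ratio for WGSP, SGSP, and oblivious lotteries on the path, cycle, and square. Our lower bounds concern lotteries that remain group-strategyproof once the draw is revealed. They do not address the weaker requirement in which coalition members compare only their expected welfare.

For odd $k\ge3$ on the cycle and in the square, our WGSP bounds differ by a factor of $\log n$. This factor comes from Case 2 of Lemma 4, and we do not know whether it can be removed in general.

We also do not know whether half of the facilities remain free in higher dimensions. In the square, guessing a line for each of two facilities takes about $L^2$ choices, the same as guessing one cell for the pair. In dimension $d\ge3$, two lines take about $L^{2(d-1)}$ choices, while one cell takes only $L^d$. Matching bounds there would require a new mechanism or a new lower bound.
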